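# Instance-Optimal One-Pass Reward Estimation under Local Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear reward model from a stream of pairwise comparisons whose labels are locally differentially private. Existing guarantees, for stochastic gradient descent (SGD) and for batch estimators, depend on a worst-case curvature that is exponentially small in the reward range. We give a one-pass estimator that uses $O(d)$ memory and $O(d)$ time per sample. After a burn-in, its error is at most

$$(1+\rho)\Big(\sqrt{\operatorname{tr}(J^{-1})/t}+\sqrt{2\|J^{-1}\|\big(\log\log t+\log(1/\delta)+O_\rho(1)\big)/t}\Big)$$

at all times $t$ simultaneously, with probability $1-\delta$. Here $J$ is the Fisher information of a randomized response and $\rho>0$ is arbitrary. We prove that no locally private protocol improves the constant in front of either the trace or the iterated logarithm. The burn-in depends on the curvature only through its value at the true parameter. For $\varepsilon\le1$, it is optimal in the worst case, up to logarithmic factors, among protocols with nearly linear memory.

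## 1. Introduction

Reward models for language model alignment are usually fitted to comparisons: a labeler sees a prompt and two responses and picks one. The prompt and the responses are often public, whereas the choice can reveal something about the labeler. Label differential privacy (Ghazi et al., 2021) protects this choice. In its local form, the labeler randomizes her answer before anyone sees it.

Chowdhury & Zhou (2023) studied this problem in the linear Bradley–Terry–Luce (BTL) model of Zhu et al. (2023). Their main result, Theorem 4.4, concerns one-pass SGD on a debiased logistic loss. With probability $1-\delta$, its error at every $t\le n$ is at most

$$g_t=C\,\frac{L}{\gamma\kappa}\,\frac{e^\varepsilon+1}{e^\varepsilon-1}\sqrt{\frac{\log\log n+\log(1/\delta)}{t}},\qquad \gamma=\frac1{2+e^{-2LB}+e^{2LB}}. \tag{1}$$

Here $L$ bounds the features, $B$ bounds the parameter, and $\kappa$ is a coverage constant that the algorithm must know.

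Chowdhury et al. (2024) replaced $L/\kappa$ by $\sqrt{d/\kappa}$ at a fixed sample size, using a batch estimator. Their lower bounds match up to a factor exponential in $LB$. Weng et al. (2026) showed that maximizing the nonconcave likelihood of the randomized labels also gives the optimal dependence on $\varepsilon$. These results do not determine the best error on a given instance, or whether a method as cheap as SGD can attain it.

**Our contributions.** We answer both questions.

1. We replace (1) by a time-uniform bound at the Cramér–Rao scale of the instance (Theorem 3.2). The algorithm has the same order of cost as SGD and does not know $B$, $\gamma$, $\kappa$ or the horizon.
2. We show that both leading constants are optimal among sequentially interactive protocols, whatever their memory or running time (Theorem 4.1).
3. We show that, up to logarithms, the burn-in is necessary for small-memory protocols (Theorem 4.2). On the hard instances with constant $\varepsilon$, unlimited memory reduces the number of samples needed to roughly its square root.

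## 2. Preliminaries

Sample $i$ consists of a state $s_i$, two actions $a_i^0,a_i^1$ and a label $y_i\in\{0,1\}$. Write $x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0)\in\mathbb R^d$. The samples are i.i.d., and

$$\mathbb P[y_i=1\mid x_i]=\sigma(x_i^\top\theta^*),\qquad \sigma(z)=1/(1+e^{-z}).$$

**Assumption 2.1 (Bounded features and identifiability).** $\|x_i\|\le 2L$ and $\Sigma=\mathbb E[xx^\top]\succ0$.

The bound (1) also assumes $\|\theta^*\|\le B$ and $\Sigma\succeq\kappa I$. We use these conditions only in comparisons with it. The normalization $\langle\mathbf 1,\theta^*\rangle=0$ is covered by projecting the features onto $\mathbf 1^\perp$ and working in that space.

**Differential privacy.** We use the local model and allow sequential interaction.

**Definition 2.2 (Local label DP).** In an $\varepsilon$-local protocol, labeler $t$ sends one message, with law $R_{y_t}$. The laws $R_0,R_1$ may depend on $x_1,\dots,x_t$ and on earlier messages, and they satisfy $e^{-\varepsilon}R_1\le R_0\le e^\varepsilon R_1$. The estimate $\widehat\theta_t$ is a possibly randomized function of the first $t$ features and messages.

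Randomized Response (RR; Warner, 1965) reports $\tilde y=y$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $\tilde y=1-y$ otherwise. Set

$$c=\frac{e^\varepsilon+1}{e^\varepsilon-1},\qquad v=\frac{c^2-1}4,\qquad \hat y=\tfrac12+c\,(\tilde y-\tfrac12).$$

Given $x$, the debiased label $\hat y$ has mean $\sigma(x^\top\theta^*)$ and variance $\sigma'(x^\top\theta^*)+v$.

**Performance measure.** We measure error in the $\ell_2$ norm. Define

$$\omega(z)=\frac{\sigma'(z)}{\sigma'(z)+v},\qquad w(z)=\omega(z)\sigma'(z),\qquad J(\theta)=\mathbb E[w(x^\top\theta)\,xx^\top].$$

The score of $(x_i,\tilde y_i)$ at $\theta^*$ is

$$\psi_i=\omega(x_i^\top\theta^*)\big(\hat y_i-\sigma(x_i^\top\theta^*)\big)x_i,$$

and its covariance is the Fisher information $J=J(\theta^*)$. We also write

$$T=\operatorname{tr}(J^{-1}),\quad \lambda=\lambda_{\min}(J),\quad H=\mathbb E[\sigma'(x^\top\theta^*)xx^\top],\quad \mu=\lambda_{\min}(H),\quad N=\frac{16c^2L^4}{\mu^2}.$$

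Throughout, $\|h\|_M^2=h^\top Mh$, and $C$ is an absolute constant that may change between occurrences.

## 3. Private Estimation in $\ell_2$ Norm

We describe the algorithm in units where $2L=1$, obtained by dividing the features by $2L$ and multiplying the parameter by $2L$. It uses two routines. Each starts at $\vartheta_1=u$, reads $m$ new samples, and returns $\frac1m\sum_{i=1}^m\vartheta_i$.

The routine $\mathrm{SGD}(u,R,m)$ is debiased SGD, projected onto the ball of radius $R$ around $u$:

$$\vartheta_{i+1}=\Pi_{\mathbb B(u,R)}\Big(\vartheta_i-\frac{R}{c\sqrt m}\big(\sigma(x_i^\top\vartheta_i)-\hat y_i\big)x_i\Big).$$

The routine $\mathrm{LIN}(u,\eta,m)$ reweights each sample by $\omega$ and linearizes the sigmoid at $u$:

$$\vartheta_{i+1}=\vartheta_i-\eta\,\omega(x_i^\top u)\Big[\sigma(x_i^\top u)+\sigma'(x_i^\top u)\,x_i^\top(\vartheta_i-u)-\hat y_i\Big]x_i .$$

Fix $\delta\in(0,1)$, $\rho\in(0,1]$ and a sufficiently large absolute constant $C_0$. Let

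$$q_t=\lceil C_0+1/\rho+10\log(t/\delta)\rceil,\qquad t_1=1,\qquad t_{j+1}=q_{t_j}^4\,t_j .$$

**Algorithm 1** (Reweighted SGD with Randomized Response). Each labeler applies RR once. The learner outputs $\widehat\theta_t=0$ for $t<t_2$. After sample $t_j$, it starts thread $j$:

1. Set $q=q_{t_j}$, $m=\lfloor t_j/q\rfloor$ and $u=0$. Skip steps 2 and 3 if $m<2$.
2. For $k=0,\dots,\lceil2\log_2m\rceil-1$, set $u\leftarrow\mathrm{SGD}(u,m2^{-k},m)$.
3. For $k=0,\dots,\lfloor\log_2m\rfloor$, set $u\leftarrow\mathrm{LIN}(u,2^k/m,m)$.
4. From sample $2t_j+1$ on, run $\mathrm{LIN}(u,q^{-7},\cdot)$. For $t_{j+1}\le t<t_{j+2}$, output its running average as $\widehat\theta_t$. Then stop.

Steps 2 and 3 make at most $q$ calls in total, so they finish by sample $2t_j$. At most two threads are active at once. The algorithm therefore stores $O(d)$ real numbers and performs $O(d)$ operations per sample. Its privacy follows from that of RR by post-processing.

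**Lemma 3.1 (Privacy).** *Algorithm 1 is an $\varepsilon$-local protocol, and its entire output sequence is $\varepsilon$-label DP.*

Call $t$ *admissible* if $t\ge Nq_t^{30}$. This holds for all $t\ge CN(1/\rho+\log(N/\delta))^{30}$. We have not optimized the exponent.

**Theorem 3.2 (Instance-optimal private estimation).** *Let $\varepsilon>0$. Under Assumption 2.1, Algorithm 1 has the following properties.*

*(a) With probability at least $1-\delta$, for all admissible $t$,*

$$\|\widehat\theta_t-\theta^*\|\le(1+\rho)\left(\sqrt{\frac Tt}+\sqrt{\frac{2\ell_t}{\lambda t}}\right),\qquad \ell_t=\log\log t+\log\frac{440}{\rho^2\delta}. \tag{2}$$

*(b) For every admissible $t$, $\ \mathbb E\|\widehat\theta_t-\theta^*\|^2\le(1+1/q_t)^2\,T/t$.*

*(c) $\sqrt t(\widehat\theta_t-\theta^*)$ converges in law to $\mathcal N(0,J^{-1})$, and almost surely*

$$\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\,\|\widehat\theta_t-\theta^*\|=\lambda^{-1/2}.$$

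The proof is in Appendix A. Its main difficulty is that step 2 only brings $u$ close to $\theta^*$ in Euclidean distance. A single Newton step from there can amplify the linearization error by $\lambda^{-1/2}$. Step 3 reduces this error gradually, by doubling the step size from call to call. We track the error in a weighted fourth-moment norm, which avoids extra factors of the dimension or the condition number in the burn-in.

**Cost of privacy.** A comparison with reward gap $z$ keeps the fraction $\omega(z)$ of its non-private information. This fraction is $1/c^2$ for a tie and smaller for lopsided comparisons. The asymptotic cost of local privacy in mean squared error is exactly the factor $\operatorname{tr}(J^{-1})/\operatorname{tr}(H^{-1})$.

**Comparison with Chowdhury & Zhou (2023).** Under their assumptions, $\mu\ge\gamma\kappa$. Appendix A also shows that

$$J^{-1}\preceq H^{-1}(H+v\Sigma)H^{-1},\qquad\text{and hence}\qquad 1/\lambda\le T\le c^2L^2/\mu^2. \tag{3}$$

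For fixed $\rho$, the bound (2) is therefore at most a constant times (1). Moreover, (1) falls below $1/L$, the scale at which it determines rewards to within a constant, only when $t\gtrsim c^2L^4/(\gamma\kappa)^2\gtrsim N$. Up to logarithms, our burn-in is over by then.

The gain can be exponential. Take $d=1$, $2L=1$, $\varepsilon\le1$, $B\ge1$, $\theta^*=B/2$, and $x$ uniform on $\{1/B,1\}$. Ignoring logarithms, (1) is of order $ce^B/\sqrt t$. The bound (2) is of order $cB/\sqrt t$, and $N\asymp c^2B^4$.

If $B$ and $\kappa$ are known, nothing is lost before the burn-in either. Run their SGD on the same reports, with the step size $1/(\gamma\kappa t)$ used in their proof. Project $\widehat\theta_t$ onto the ball of radius $g_t$ around its iterate. Projection onto a ball containing $\theta^*$ does not increase the error. So with probability $1-2\delta$, the error is at most $2g_t$ for every $t\le n$, and (2) holds for every admissible $t\le n$.

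**Comparison with Chowdhury et al. (2024) and Weng et al. (2026).** Since $J\succeq(4\gamma^2\kappa/c^2)I$, the bound (2) implies the batch rate $\frac c\gamma\sqrt{(d+\ell_t)/(\kappa t)}$, now in one pass and uniformly over admissible times. It also improves on the debiased batch estimator itself. For interior $\theta^*$, that estimator's asymptotic covariance is the sandwich matrix in (3), so its error in the example above is of order $cB^2/\sqrt t$. Unlike maximum likelihood, Algorithm 1 solves no nonconvex problem. Likelihood methods under RR are also studied in arXiv:2612.20593, and asymptotic efficiency under local privacy by Steinberger (2023).

**Comparison with streaming optimization.** One-pass methods that match empirical risk minimization are known for convex objectives (Frostig et al., 2015; see also Chen et al., 2026, and Jiang & Pananjady, 2026). On the debiased loss, their benchmark is again the sandwich matrix rather than $J^{-1}$.

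We borrow several ideas from this literature. Averaging follows Polyak & Juditsky (1992), and linearized SGD follows Bach & Moulines (2013). Step 2 uses restarts as in Juditsky & Nesterov (2014) and local curvature as in Bach (2014). Step 3 is a streaming analogue of the regularization path of Marteau-Ferey et al. (2019), and its analysis uses the energy inequality of Hassibi et al. (1996).

## 4. Lower Bounds for Private Estimation

We first show that the leading constants cannot be reduced.

**Theorem 4.1 (Optimality of the constants).** *Fix $\varepsilon>0$, a feature law satisfying Assumption 2.1, and any $\varepsilon$-local protocol.*

*(a) For every $\theta^*$, $t\ge1$ and $r>0$,*

$$\sup_{\|\theta-\theta^*\|\le r}\mathbb E_\theta\|\widehat\theta_t-\theta\|^2\ge\frac{T}{e^{4Lr}\,t+\pi^2T/r^2}.$$

*(b) For Lebesgue-almost every $\theta$, $\mathbb P_\theta$-almost surely,*

$$\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\,\|\widehat\theta_t-\theta\|\ge\lambda_{\min}(J(\theta))^{-1/2}.$$

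The proof is in Appendix B. For $r=\rho/L$ and admissible $t$, the bound in (a) is $(1-O(\rho))T/t$. A null set must be excluded in (b), because a constant estimator is exact at one point. Duchi & Haque (2024) proved time-uniform minimax lower bounds of order $\sqrt{\log\log t/t}$. Part (b) gives the exact constant in our model, for almost every parameter and sample path.

Next we show that the burn-in cannot be replaced by the statistical threshold $L^2T$. An *$s$-bit protocol* is an $\varepsilon$-local protocol whose learner keeps only $s$ bits between samples. It chooses each randomizer from its state and the current feature. Its updates may be randomized, time-dependent and computationally unbounded.

**Theorem 4.2 (Optimality of the burn-in).** *Let $\varepsilon\le1$, and let $k$ be an integer exceeding an absolute constant. There are a feature law with $2L=1$ in dimension $d=O(\log k)$ and parameters $\theta_1,\dots,\theta_k$ of norm $O(\log(ck))$ such that, at every $\theta_j$,*

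$$T\le Cc^2k\log^6(ck),\qquad c^2k^2\le N\le Cc^2k^2\log^8(ck).$$

*If an $s$-bit protocol with $1\le s\le k/20$ satisfies $\mathbb P_{\theta_j}[\|\widehat\theta_n-\theta_j\|\le1]\ge1/2$ for all $j$, then*

$$n\ \ge\ \frac{c^2k^2}{40s}\ \ge\ \frac{N}{Cs\log^8N}.$$

The proof, in Appendix C, embeds the hide-and-seek problem of Shamir (2014) in the BTL model and follows his information argument. On these instances, a protocol with $d\cdot\operatorname{polylog}(N)$ bits needs $\widetilde\Omega(N)$ samples even for constant accuracy. Algorithm 1, stated in real arithmetic, is already efficient after $\widetilde O(N)$ samples.

Both constraints are needed for this obstruction. With one counter for each $j$, $\widetilde O(c^2k)$ private samples identify the parameter. Without privacy, the first label equal to $1$ identifies it, after $\widetilde O(k)$ samples.

## 5. Conclusion

Randomized Response followed by one pass with linear memory attains the optimal error of locally private reward estimation, instance by instance and uniformly in time after a burn-in. Two limitations remain. The logarithmic factor in the burn-in is large. Also, the burn-in is shown to be optimal only in the worst case and for $\varepsilon\le1$, so particular designs may admit a shorter one.

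## A. Derivation of the estimation error bound

All statements are invariant under the rescaling of Section 3, so we assume $\|x\|\le1$ and $N=c^2/\mu^2$. The constants $C$ do not depend on $C_0$, which is chosen last. We always have $q\ge C_0$.

### A.1. Basic facts

We have $\omega\le c^{-2}$, $w\le1/4$ and $|\hat y-\sigma(z)|\le c$ for all $z$. Since $|\sigma''|\le\sigma'$, the functions $\log\sigma'$, $\log(\sigma'+v)$ and $\log\omega$ are 1-Lipschitz. Hence

$$e^{-2\|u-\theta^*\|}J\preceq J(u)\preceq e^{2\|u-\theta^*\|}J. \tag{4}$$

Let $V=H+v\Sigma$. Cauchy–Schwarz gives $(p^\top Hp')^2\le\|p\|_J^2\|p'\|_V^2$. Taking $p=J^{-1}z$ and $p'=H^{-1}z$, and using $\operatorname{tr}V\le c^2/4$, proves (3). In particular, $1\le1/\lambda\le T\le N$. Also, $\mu\|\theta^*\|^2\le\sup_z z^2\sigma'(z)\le1$, so $\|\theta^*\|\le N$.

Define the norm

$$|h|_4=\big(\mathbb E[w(x^\top\theta^*)(x^\top h)^4]\big)^{1/4},\qquad\text{which satisfies}\quad |h|_4^2\le\|h\|\,\|h\|_J .$$

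Write $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$. Suppose a random vector $W$ satisfies $\|z^\top W\|_{(q)}\le\alpha\|z\|_{J^{-1}}$ for all fixed $z$. Then each of

$$\|W\|\le e\alpha\sqrt T,\qquad |W|_4\le e\alpha T^{1/4} \tag{5}$$

holds with probability at least $1-e^{-q}$. To see this, apply Minkowski's inequality to $\|W\|^2$ in $L^{q/2}$ and to $|W|_4^4$ in $L^{q/4}$, followed by Markov's inequality. The second bound uses

$$\mathbb E[w(x^\top\theta^*)(x^\top J^{-1}x)^2]\le\mathbb E[w(x^\top\theta^*)\,x^\top J^{-2}x]=T .$$

We need two standard martingale inequalities. For martingale differences $d_1,\dots,d_m$ and $q\ge\max(2,\log m)$,

$$\Big\|\sum_i d_i\Big\|_{(q)}\le C\sqrt q\,\Big\|\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big\|_{(q/2)}^{1/2}+Cq\max_i\|d_i\|_{(q)} . \tag{6}$$

This is Theorem 4.1 of Pinelis (1994), combined with $m^{1/q}\le e$. Second, let $X_i\in[0,M]$ be adapted, with conditional means $\bar X_i$. By the multiplicative Chernoff bound, each of

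$$\sum X_i\le2\sum\bar X_i+qM,\qquad \sum\bar X_i\le2\sum X_i+2qM \tag{7}$$

holds with probability at least $1-e^{-q}$.

### A.2. The restarts

**Lemma A.1.** *Let $r_0=84\sqrt{qN/m}\le1$. Outside an event of probability at most $e^{-q}$ per call, step 2 ends with $\|u-\theta^*\|\le3r_0$.*

*Proof.* Let $F$ be the population logistic loss. With $r=\|\theta-\theta^*\|$, Taylor's formula gives

$$F(\theta)-F(\theta^*)\ge\mu r^2\int_0^1(1-s)e^{-sr}ds=\mu(e^{-r}-1+r)\ge\tfrac\mu3\min(r,r^2).$$

Consider a call with $\theta^*\in\mathbb B(u,R)$. Its stochastic gradients $G_i$ are unbiased and have norm at most $c$. The usual telescoping argument gives $\sum_i\langle G_i,\vartheta_i-\theta^*\rangle\le cR\sqrt m$. The martingale differences $\langle\nabla F(\vartheta_i)-G_i,\vartheta_i-\theta^*\rangle$ are bounded by $4cR$. By Azuma's inequality and convexity, with probability at least $1-e^{-q}$ the output has excess loss at most

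$$7cR\sqrt{q/m}=\mu Rr_0/12 .$$

A point at distance more than $R/2$ from $\theta^*$ has excess loss greater than $\mu R\min(1,R)/12$. So if $R\ge r_0$, the output is within $R/2$ of $\theta^*$.

The initial radius is $m\ge\|\theta^*\|$, and after the last halving the radius is at most $1/m<r_0$. When the radius first falls below $r_0$, the error is therefore less than $r_0$. The remaining calls move $u$ by at most $2r_0$ in total. ∎

### A.3. One linearized run

**Lemma A.2.** *Fix $u$ with $D=\|u-\theta^*\|\le1/4$. Let $\eta\le1$ and $T\le m\le e^q$. Put*

$$\tau=\eta m,\qquad Q=|u-\theta^*|_4^2,\qquad \Gamma^2=D^2+qD^4+4\tau Q^2 .$$

*Then $\mathrm{LIN}(u,\eta,m)-\theta^*=\bar f+\bar\nu$, where, with probability at least $1-5e^{-q}$:*

*(i) $\|\bar f\|\le\Gamma$ and $\|\bar f\|_J\le\Gamma\sqrt{2q/\tau}$;*

*(ii) $\|\bar\nu\|\le Cq^2\sqrt{T/m}$ and $|\bar\nu|_4^2\le Cq^4\sqrt T/m$;*

*(iii) $\|\bar\nu-J^{-1}\bar\psi\|\le Cq^2\big(D+\sqrt\eta+\sqrt{T/\tau}\big)\sqrt{T/m}$.*

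*Bars denote averages over the $m$ steps of the run.*

*Proof.* Write $z_i=x_i^\top u$ and $z_i^*=x_i^\top\theta^*$, and define

$$a_i=\sqrt{w(z_i)}\,x_i,\qquad \xi_i=\omega(z_i)\big(\hat y_i-\sigma(z_i^*)\big)x_i,$$

$$b_i=\frac{\sqrt{w(z_i)}}{\sigma'(z_i)}\Big(\sigma(z_i^*)-\sigma(z_i)-\sigma'(z_i)(z_i^*-z_i)\Big).$$

Then $\vartheta_i-\theta^*=f_i+\nu_i$, where $f_1=u-\theta^*$, $\nu_1=0$, and

$$f_{i+1}=f_i-\eta a_i(a_i^\top f_i-b_i),\qquad \nu_{i+1}=(I-\eta a_ia_i^\top)\nu_i+\eta\xi_i .$$

By (4), the matrix $A=\mathbb E[a_ia_i^\top]=J(u)$ lies between $J/2$ and $2J$. The facts in A.1 and Taylor's formula give

$$\|a_i\|\le\tfrac12,\quad \|\xi_i\|\le1,\quad \mathbb E[\xi_i\mid x_i]=0,\quad \mathbb E[\xi_i\xi_i^\top\mid x_i]\preceq2a_ia_i^\top,\quad b_i^2\le w(z_i)(z_i-z_i^*)^4 .$$

**Step 1: the linearization error.** Since $\eta\|a_i\|^2\le1$, expanding the square gives

$$\|f_{i+1}\|^2\le\|f_i\|^2-\eta(a_i^\top f_i)^2+\eta b_i^2 .$$

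We have $\mathbb Eb_i^2\le2Q^2$ and $b_i^2\le D^4$. So (7) gives $D^2+\eta\sum b_i^2\le\Gamma^2$. On this event, $\max_i\|f_i\|\le\Gamma$ and $\eta\sum(a_i^\top f_i)^2\le\Gamma^2$.

Apply the second inequality in (7) to $X_i=\eta(a_i^\top f_i)^2\mathbb 1\{\|f_i\|\le\Gamma\}\le\Gamma^2/4$. It yields $\eta\sum\|f_i\|_A^2\le q\Gamma^2$. Jensen's inequality now proves (i).

**Step 2: moments of the noise.** Let $\bar M=\frac1m\sum(A-a_ia_i^\top)\nu_i$. We claim that, for every fixed vector $p$,

$$\|p^\top\nu_i\|_{(q)}\le Cq\sqrt\eta\,\|p\|\qquad(i\le m+1), \tag{8}$$

$$\|p^\top\bar\xi\|_{(q)}+\|p^\top\bar\psi\|_{(q)}\le\frac{Cq\|p\|_J}{\sqrt m},\qquad \|p^\top(\bar\xi-\bar\psi)\|_{(q)}\le\frac{CqD\|p\|_J}{\sqrt m}, \tag{9}$$

$$\|p^\top\bar M\|_{(q)}\le\frac{Cq^2\sqrt\eta\,\|p\|_J}{\sqrt m}. \tag{10}$$

For (8), condition on all the features. Then $p^\top\nu_i$ is a sum of independent centered terms bounded by $\eta\|p\|$. The conditional covariance of $\nu_i$ is at most $2\eta I$, by induction from

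$$2\eta(I-\eta a_ia_i^\top)^2+2\eta^2a_ia_i^\top\preceq2\eta I .$$

Thus (6) gives (8).

The bounds (9) follow from (6) and $\|p\|\le\sqrt T\|p\|_J\le\sqrt m\|p\|_J$. For the last one, note that $\xi_i-\psi_i=(\omega(z_i)/\omega(z_i^*)-1)\psi_i$. The multiplier depends only on $x_i$ and is at most $2D$ in absolute value.

For (10), let $d_i=p^\top(A-a_ia_i^\top)\nu_i$, and let $a$ be an independent copy of $a_i$. Minkowski's inequality and (8) give

$$\big\|\mathbb E[d_i^2\mid\mathcal F_{i-1}]\big\|_{(q/2)}\le\mathbb E_a\big[(p^\top a)^2\|a^\top\nu_i\|_{(q)}^2\big]\le Cq^2\eta\|p\|_J^2 .$$

Since $a_i$ is independent of $\nu_i$, (8) also gives $\|d_i\|_{(q)}\le Cq\sqrt\eta\|p\|\le Cq\sqrt{\eta m}\|p\|_J$. Now (6) gives (10).

**Step 3: averaging.** Summing the recursion for $\nu_i$ yields

$$A\bar\nu=\bar\xi+\bar M-\nu_{m+1}/\tau . \tag{11}$$

Fix $z$ and take $p=(A+I/\tau)^{-1}z$. Then

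$$z^\top\bar\nu=p^\top\big(\bar\xi+\bar M+(\bar\nu-\nu_{m+1})/\tau\big),\qquad \|p\|_A\le\|z\|_{A^{-1}},\qquad \|p\|\le\sqrt\tau\|z\|_{A^{-1}} .$$

By (8)–(10), $\|z^\top\bar\nu\|_{(q)}\le Cq^2\|z\|_{J^{-1}}/\sqrt m$. Then (5) proves (ii).

For (iii), take instead $p=A^{-1}z$ and $p'=J^{-1}z$. By (11),

$$z^\top(\bar\nu-J^{-1}\bar\psi)=p^\top(\bar\xi-\bar\psi)+(p-p')^\top\bar\psi+p^\top\bar M-p^\top\nu_{m+1}/\tau .$$

By (4), $\|p\|_J\le2\|z\|_{J^{-1}}$ and $\|p-p'\|_J\le4D\|z\|_{J^{-1}}$. Use (9) and (10) on the first three terms. By (8), the last term has $L^q$ norm at most $Cq\sqrt{T/(\tau m)}\,\|p\|_J$. Applying (5) proves (iii). ∎

### A.4. Doubling the step size

**Lemma A.3.** *If $m\ge Nq^{14}$, then with probability at least $1-5qe^{-q}$, step 3 ends with*

$$\|u-\theta^*\|\le Cq^5\sqrt{N/m},\qquad |u-\theta^*|_4^2\le Cq^4\sqrt N/m .$$

*Proof.* Let $s=C_1q^4\sqrt{N/m}$. Choose the absolute constant $C_1$ so that $3r_0\le s$ in Lemma A.1, and so that Lemma A.2(ii) gives $\|\bar\nu\|\le s$ and $\sqrt m\,|\bar\nu|_4^2\le s/6$. For large $C_0$, the hypothesis implies $512q^{5/2}s\le1$.

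Let $u_k$ be the input of call $k$ in step 3. This call has $\tau=2^k\le m$. Put

$$D_k=\|u_k-\theta^*\|,\qquad S_k=2^{k/2}|u_k-\theta^*|_4^2 .$$

We show by induction that $D_k\le(4k+1)s$ and $S_k\le s$. Lemma A.1 gives the case $k=0$, since $S_0\le D_0^2$.

Suppose the claim holds at $k\le q$. Then $D_k\le5qs\le1/4$. The call uses new samples, so Lemma A.2 applies conditionally on $u_k$, with

$$\Gamma\le D_k+\sqrt q\,D_k^2+2S_k\le D_k+3s\le8qs .$$

Hence $D_{k+1}\le\Gamma+s\le D_k+4s$, and

$$S_{k+1}\le2\sqrt2\cdot2^{k/2}\big(\|\bar f\|\|\bar f\|_J+|\bar\nu|_4^2\big)\le4\sqrt q\,\Gamma^2+s/2\le s .$$

The final index satisfies $2^k>m$, which gives the two bounds. A union bound over the at most $q$ calls in steps 2 and 3 finishes the proof. ∎

### A.5. Proof of Theorem 3.2

**Step 1: a linear expansion.** Let $Z_t=J^{-1}\sum_{i\le t}\psi_i$. We claim that for each admissible $t$, with probability at least $1-e^{-q_t/2}$,

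$$\big\|\widehat\theta_t-\theta^*-Z_t/t\big\|\le\frac1{2q_t}\sqrt{\frac Tt}. \tag{12}$$

An admissible $t$ exceeds $t_2$, so $t_{j+1}\le t<t_{j+2}$ for some $j\ge1$. Let $q=q_{t_j}$. Then $q_{t_{j+1}}\le q+40\log q+1\le1.1q$, and likewise $q\le q_t\le1.21q$. It follows that

$$t\le2q^8t_j,\qquad m\ge t/(4q^9)\ge Nq^{14},\qquad \sqrt{N/t}\le q^{-15}.$$

By Lemma A.3, the input of step 4 has $D\le Cq^{-11/2}$ and $Q\le Cq^{-2}/\sqrt t$.

Apply Lemma A.2 to step 4. Its length is $m'=t-2t_j\ge t/2$, with $\eta=q^{-7}$ and $\tau\ge t/(2q^7)$. Parts (i) and (iii) give

$$\|\bar f\|\le\sqrt T\|\bar f\|_J\le C\sqrt{qT}\big(D/\sqrt\tau+Q\big)\le Cq^{-3/2}\sqrt{T/t},$$

$$\|\bar\nu-J^{-1}\bar\psi\|\le Cq^{-3/2}\sqrt{T/t}.$$

Finally, $J^{-1}\bar\psi-Z_t/t=\sum_{i\le t}\alpha_iJ^{-1}\psi_i$ for deterministic weights with $|\alpha_i|\le1/t$ and

$$\sum\alpha_i^2=1/m'-1/t\le4q^{-4}/t .$$

By (6) and (5), this vector also has norm at most $Cq^{-3/2}\sqrt{T/t}$. The total failure probability is at most $(5q+6)e^{-q}$. For large $C_0$, this proves (12).

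Since $e^{-q_t/2}\le e^{-C_0/2}\delta t^{-5}$, the bound (12) holds for all admissible $t$ at once with probability at least $1-\delta/2$. By Borel–Cantelli, it also holds for all large $t$ almost surely.

**Step 2: parts (b) and (c).** The summands of $Z_t$ are i.i.d. and centered, with covariance $J^{-1}$ and norm at most $1/\lambda$. The central limit theorem and the law of the iterated logarithm in $\mathbb R^d$ therefore give (c).

For (b), each LIN step increases $\|\vartheta_i-u\|$ by at most $1$, and step 2 moves $u$ by at most $2m$. Thus $\|\widehat\theta_t\|\le3t$, and the left side of (12) never exceeds $5t$. Its second moment is at most

$$\frac{T}{4q_t^2t}+25t^2e^{-q_t/2}\le\frac T{q_t^2t},$$

where we used $t\le e^{q_t/10}$ and $T\ge1$. Together with $\mathbb E\|Z_t/t\|^2=T/t$, this proves (b).

**Step 3: part (a).** View $\|Z_n\|$ as a supremum of sums over unit vectors. Each summand is centered, is bounded by $1/\lambda$, and has variance at most $1/\lambda$. Bousquet's (2002) inequality states that, for $\alpha\ge0$,

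$$\log\mathbb E\,e^{\alpha\lambda(\|Z_n\|-\mathbb E\|Z_n\|)}\le\lambda\big(n+2\mathbb E\|Z_n\|\big)(e^\alpha-1-\alpha).$$

The process $\|Z_t\|$ is a submartingale, and $\mathbb E\|Z_n\|\le\sqrt{nT}$. Doob's inequality and the usual optimization over $\alpha$ give, with probability at least $1-e^{-h}$,

$$\max_{t\le n}\|Z_t\|\le\sqrt{nT}+\sqrt{2(n+2\sqrt{nT})h/\lambda}+h/(3\lambda).$$

Let $\beta=\rho/10$. Apply this bound for each $k\ge1$, with

$$n_k=\lfloor e^{\beta k}\rfloor,\qquad h_k=\log\big(2(1+1/\beta)k^{1+\beta}/\delta\big).$$

The failure probabilities sum to at most $\delta/2$.

For admissible $t$, take $k=\lceil\beta^{-1}\log t\rceil$. Then $t\le n_k\le e^\beta t$ and $h_k\le(1+\beta)\ell_t\le2q_t$. Since $T/t\le q_t^{-30}$, we also have $2\sqrt{T/n_k}\le\beta$ and $h_k/(3\lambda)\le\beta\sqrt{2n_kh_k/\lambda}$. Hence

$$\|Z_t\|\le e^{5\beta/2}\big(\sqrt{tT}+\sqrt{2t\ell_t/\lambda}\big).$$

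Now $e^{5\beta/2}\le1+\rho/2$ and $1/(2q_t)\le\rho/2$, so (12) gives (2). ∎

## B. Derivation of the lower bounds on the constants

We again take $2L=1$. We first recall that RR simulates every private channel on one bit (Kairouz et al., 2015). Given $R_0,R_1$, the measures

$$R_y'=\frac{e^\varepsilon R_y-R_{1-y}}{e^\varepsilon-1},\qquad y\in\{0,1\},$$

are probability measures, and a draw from $R'_{\tilde y}$ has law $R_y$ given $y$. So we may assume that the learner observes $(x_i,\tilde y_i)$ and uses independent randomness. The simulation needs no extra memory between samples.

### B.1. Proof of Theorem 4.1(a)

Work in an eigenbasis of $J$, with eigenvalues $\lambda_i$. Put $h_i=r/\sqrt{\lambda_iT}$, so that $\sum h_i^2=r^2$. Give the coordinates of $\theta-\theta^*$ independent priors with densities $h_i^{-1}\cos^2(\pi s/(2h_i))$ on $[-h_i,h_i]$. The $i$-th prior has Fisher information $\pi^2/h_i^2$.

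The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk of coordinate $i$ below by

$$\frac1{t\,\mathbb EJ_{ii}(\theta)+\pi^2/h_i^2}\ge\frac1{\lambda_i\,(e^{2r}t+\pi^2T/r^2)},$$

where we used (4). Summing over $i$ proves the claim. ∎

### B.2. Proof of Theorem 4.1(b)

Fix a unit vector $e$. Let $K(\theta,\theta')$ be the $\mathbb P_\theta$-expectation of the second derivative, along $e$ and at $\theta'$, of the one-sample negative log-likelihood. The function $K$ is continuous, and $K(\theta,\theta)=e^\top J(\theta)e$.

Let $U$ be an open ball and let $\Lambda>\sup_{U\times U}K$. It suffices to prove the lower bound $\Lambda^{-1/2}$ almost surely when $\theta$ is drawn uniformly from $U$. Fubini's theorem and a countable dense family of triples $(e,U,\Lambda)$ then give the result.

Fix $a\in(0,1)$, and let

$$n_k=(k!)^2,\qquad r_k=a\sqrt{\frac{2\log k}{\Lambda n_k}},\qquad p_k=\mathbb P\big[\|\widehat\theta_{n_k}-\theta\|>r_k\mid\mathcal G_k\big].$$

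Here $\mathcal G_k$ is generated by the first $n_k$ observations and the learner's randomness. We may restrict attention to the event $\widehat\theta_t\to\theta$, since otherwise the limit superior is infinite.

**Step 1: the posterior tail.** By the uniform law of large numbers, for all large $k$ the posterior density $\pi_k$ satisfies $\partial_e^2\log\pi_k\ge-\Lambda n_k$ on $U$. For large $k$, we also have $\mathbb B(\widehat\theta_{n_k},2r_k/a)\subset U$.

Take a line parallel to $e$ that meets $\mathbb B(\widehat\theta_{n_k},r_k)$, and parametrize it by $s=e^\top(\theta'-\widehat\theta_{n_k})$. On this line, $\log\pi_k(s)+\Lambda n_ks^2/2$ is convex for $|s|\le r_k/a$. So for $|s|\le r_k<h\le r_k/a$,

$$\pi_k(s)\le e^{\Lambda n_kh^2/2}\max\{\pi_k(h),\pi_k(-h)\}\le k\big(\pi_k(h)+\pi_k(-h)\big).$$

Integrating over $s$, over $h$ and over the lines gives $1-p_k\le\frac{2ak}{1-a}\,p_k$. Therefore $\sum_kp_k=\infty$.

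**Step 2: infinitely many large errors.** Let $\tilde\theta_k$ be the output of Algorithm 1 on the first $n_{k+1}$ observations. Define the events

$$\mathcal B_k=\{\|\tilde\theta_k-\theta\|>n_k^{-1/2}\},\qquad \mathcal A_k=\{\|\tilde\theta_k-\widehat\theta_{n_k}\|>r_k-n_k^{-1/2}\}\in\mathcal G_{k+1}.$$

The quantities $N$ and $T$ are bounded on $U$. So Theorem 3.2(b) gives $\mathbb P[\mathcal B_k]=O(k^{-2})$. Almost surely, only finitely many $\mathcal B_k$ occur and $\sum_k\mathbb P[\mathcal B_k\mid\mathcal G_k]<\infty$.

Since $\mathbb P[\mathcal A_k\mid\mathcal G_k]\ge p_k-\mathbb P[\mathcal B_k\mid\mathcal G_k]$, Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\mathcal A_k$ occur. Hence, infinitely often,

$$\|\widehat\theta_{n_k}-\theta\|\ge r_k-2n_k^{-1/2}=(1-o(1))\,r_k .$$

As $\log\log n_k\sim\log k$, the limit superior is at least $a\Lambda^{-1/2}$. Let $a\uparrow1$. ∎

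## C. Derivation of the lower bound on the burn-in

**Step 1: the instances.** Let $R=C_2\log(ck)$ for a large absolute constant $C_2$. Random sign vectors and Hoeffding's inequality give unit vectors $e_1,\dots,e_k\in\mathbb R^{d-1}$, with $d=O(\log k)$, whose pairwise inner products are at most $1/2$. Define

$$x=\tfrac12(e_l,1)+\zeta/R,\qquad \theta_j=(Re_j,\,-R-2\log R).$$

Here $l$ is uniform on $\{1,\dots,k\}$, and $\zeta$ is an independent uniformly random signed coordinate vector. We call $l$ the cluster of $x$. It is determined by $x$. We have $\|x\|\le1$, and the $\theta_j$ are at least $R$ apart.

On cluster $j$, $|x^\top\theta_j+\log R|\le2$, so $\sigma(x^\top\theta_j)\le8/R$ and $\sigma'(x^\top\theta_j)\ge1/(30R)$. On the other clusters, $\sigma(x^\top\theta_j)\le e^{2-R/4}$. Each cluster has second moment matrix at least $I/(dR^2)$, and $w\ge4(\sigma')^2/c^2$. Hence, at $\theta_j$,

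$$\frac1{30kdR^3}\le\mu\le\operatorname{tr}H\le\frac1k,\qquad \lambda\ge\frac1{Cc^2kdR^4}.$$

These inequalities give the stated bounds on $T$ and $N$.

Suppose now that $n<c^2k^2/(40s)$. As in Appendix B, we may assume that the labelers use RR. Let $P_0$ be the law of the data when all true labels are $0$. Let $P_j$ be the law when the labels follow $\theta_j$ on cluster $j$ and are $0$ elsewhere. Over $n$ samples, $P_j$ is within total variation distance $ne^{2-R/4}\le0.01$ of $\mathbb P_{\theta_j}$.

**Step 2: bounded likelihood ratios.** Split the stream into blocks of $\lfloor c^2k\rfloor$ samples, padding the last block with samples that are ignored. The number of blocks is $b\le k/(20s)+1\le k/(10s)$.

Fix a block with features $X$, and let $Y_j$ be its reports in cluster $j$. The block likelihood ratio $\mathcal L_j=dP_j/dP_0$ depends only on $(X,Y_j)$. By the Chernoff bound, cluster $j$ has at most $c^2R$ points in the block, except with probability $2^{-R}$.

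Under $P_0$, a report equals $1$ with probability $1/(1+e^\varepsilon)\in[1/4,1/2]$. Under $P_j$, this probability rises by at most $8/(cR)$. Each term of $\log\mathcal L_j$ is therefore $O(1/(cR))$, with conditional mean $O(1/(cR)^2)$ under both laws. Hoeffding's inequality gives, under both laws,

$$\mathbb P\big[|\mathcal L_j-1|>1/4\big]\le3e^{-R/C}\le k^{-2}.$$

Clip $\mathcal L_j$ to $[3/4,5/4]$ to obtain $\tilde{\mathcal L}_j$, and set

$$\mathcal L_j'=\tilde{\mathcal L}_j+1-\mathbb E_0[\tilde{\mathcal L}_j\mid X]\in[1/2,3/2].$$

Let $P_j'$ have independent blocks with density $\mathcal L_j'$ with respect to $P_0$. The law of the features is unchanged. For one block, the total variation distance between $P_j$ and $P_j'$ is at most

$$\mathbb E_0|\mathcal L_j-\tilde{\mathcal L}_j|\le\mathbb E_0\big[(1+\mathcal L_j)\mathbb 1\{|\mathcal L_j-1|>1/4\}\big]\le2k^{-2}.$$

Over all blocks it is at most $2/k$.

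**Step 3: the information in the memory.** Condition on $X$ and on the state before the block. Let $W$ be the state after the block. The likelihood ratio of $W$ under $P_j'$ with respect to $P_0$ is $\bar{\mathcal L}_j=\mathbb E_0[\mathcal L_j'\mid W]\ge1/2$. Since $u-1-\log u\le(u-1)^2$ for $u\ge1/2$,

$$\mathrm{KL}\big(P_0^W\,\|\,P_j'^{\,W}\big)\le\mathbb E_0(\bar{\mathcal L}_j-1)^2\le\mathbb E_0\,\mathrm{TV}\big(P_0^{Y_j\mid W},P_0^{Y_j}\big)^2\le\tfrac12 I_0(W;Y_j).$$

The second inequality holds because $\mathcal L_j'$ takes values in an interval of length $1$. The third is Pinsker's inequality.

Under $P_0$, the vectors $Y_1,\dots,Y_k$ are conditionally independent. Hence $\sum_jI_0(W;Y_j)\le I_0(W;Y_1,\dots,Y_k)\le s$. Apply the chain rule for KL divergence over the blocks, noting that all its expectations are under $P_0$. The final state $W_b$ satisfies

$$\frac1k\sum_j\mathrm{KL}\big(P_0^{W_b}\,\|\,P_j'^{\,W_b}\big)\le\frac{bs}{2k}\le\frac1{20}.$$

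By Pinsker's and Jensen's inequalities, the average total variation distance is less than $0.16$.

The events $\{\|\widehat\theta_n-\theta_j\|\le1\}$ are disjoint, so their average probability under $P_0$ is at most $1/k$. Consequently,

$$\frac1k\sum_j\mathbb P_{\theta_j}\big[\|\widehat\theta_n-\theta_j\|\le1\big]\le\frac1k+0.16+\frac2k+0.01<\frac12 .$$

This contradicts the assumed success probability and proves Theorem 4.2. ∎
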